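\documentclass{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\p}{\mathfrak p}
\newcommand{\eps}{\varepsilon}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\conv}{\operatorname{conv}}

\title{Nearly Linear Convergence of Gradient Descent\\ for Scaling Problems without an Exact Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix, operator and tensor scaling minimize the norm of a vector over the orbit of a group. When the infimum is positive but not attained, gradient descent with a constant step-size converges sublinearly, and the known general methods with polylogarithmic dependence on the accuracy $\eps$ are of second order. We show that a change of step-sizes is enough. For every representation of a connected reductive group and every vector of positive capacity, geodesic gradient descent with an explicit non-adaptive schedule reaches accuracy $\eps$ in $\mathcal O(\gamma^{-2}\sigma^{-1}\ln^2(1/\eps))$ iterations after a burn-in independent of $\eps$. Here $\gamma$ is the weight margin and $\sigma$ is the smallest nonzero curvature at the limit. The guarantee is global and anytime, and the objective never exceeds its initial value. We prove that $\ln^2(1/\eps)$ is optimal for non-adaptive schedules with this last property. For commutative groups, adaptive step-sizes give linear convergence. This case covers matrix scaling and logistic regression on arbitrary rational data.
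\end{abstract}

\section{Introduction}

Scaling problems arise in optimal transport, statistics, quantum information and algebraic complexity. One is given a matrix, a tuple of matrices or a tensor, and looks for a change of basis that makes its marginals uniform. \citet{BFGOWW} treat all of these as the problem of computing the \emph{capacity}
\[
\capa(v)=\inf_{g\in G}\|\pi(g)v\|,
\]
where $\pi$ is a representation of a reductive group $G$. The logarithm of the norm is geodesically convex. Its gradient is the \emph{moment map} $\mu$, which measures the error in the marginals. Gradient descent (GD) takes the form
\begin{equation}\label{eq:gd}
u_0=v,\qquad u_{t+1}=\pi\bigl(e^{-\eta_t\mu(u_t)}\bigr)u_t .
\end{equation}

The existing algorithms fall into two groups. GD and Sinkhorn-type methods have cheap iterations, but need $\mathrm{poly}(1/\eps)$ of them. Newton-type methods need $\mathrm{polylog}(1/\eps)$ iterations, but each one solves a subproblem involving the Hessian. The difference is real when the capacity is positive but not attained, as for the matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Such an input can be scaled to every accuracy but not exactly. The scalings diverge and strong convexity is lost along the way. To our knowledge, it has been open whether \eqref{eq:gd} can achieve polylogarithmic complexity on these inputs under any choice of step-sizes.

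We answer this question using an idea of \citet{Kale} from separable logistic regression. There the Hessian is bounded by the loss, so an a priori bound on the loss certifies a large step, and that step improves the a priori bound. The induction closes and yields an increasing schedule that can be written down in advance.

In scaling problems the Hessian does not vanish at the limit, so the argument does not apply as it stands. We show that \emph{each eigenvalue of the Hessian is either bounded by the optimality gap or bounded away from zero}. Logarithmically many short steps remove the second kind from the gradient. The curvature along the gradient is then bounded by the gap, and the induction can be closed. The weight margin of the representation takes the role of the margin of the data.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Anytime nearly linear convergence (Section~\ref{sec:gd}).} A non-adaptive schedule gives the rate $\exp(-\Omega(\gamma\sqrt{\sigma t}))$ on every input of positive capacity. Its dependence on $\eps$ matches the iteration bound of the second-order method of \citet{BFGOWW}.
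\item \textbf{A matching lower bound (Section~\ref{sec:lower}).} No non-adaptive schedule that stays in the initial sublevel set beats $\exp(-\mathcal O(\sqrt t))$, already for one five-dimensional representation.
\item \textbf{Adaptive step-sizes (Section~\ref{sec:adaptive}).} One descent test per iteration makes the method monotone and removes the need to know $\sigma$. For commutative groups, a block adaptive rule converges linearly.
\end{enumerate}

\paragraph{Organization of the paper:} Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:main} states the results with proof sketches, and Section~\ref{sec:conc} lists what remains open. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:prior} states the two results that we import.

\section{Related Works}\label{sec:rel}

\citet{BFGOWW} prove that \eqref{eq:gd} with a constant step-size finds $\|\mu\|\le\eps$ in $\mathcal O(1/\eps^2)$ iterations. Their duality theorem also gives an optimality gap of $\mathcal O(1/(\gamma^2t))$, and the order $1/t$ cannot be improved with bounded steps (Section~\ref{sec:lower}). Linear rates are known for Sinkhorn's algorithm when an exact scaling exists \citep{Soules}, and for the gradient flow of operator scaling under a spectral condition that forces one to exist \citep{KLR}. Polylogarithmic bounds without an exact scaling come from box-constrained Newton methods \citep{CMTV,AGLOW,BFGOWW} and interior-point methods \citep{HNW}. \citet{HS} study GD in the complementary case of zero capacity.

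Step-size schedules for general smooth convex functions give only polynomial rates \citep{AP,YL}. Much faster rates are known for separable logistic regression, with adaptive \citep{AS,ZWLB}, increasing \citep{Kale} or large constant \citep{GL} step-sizes. For general data, \citet{JT} split the sample into a separable part and a strongly convex part, and obtain the rate $\widetilde{\mathcal O}(1/t)$. We use their decomposition in the commutative case.

Alternating short and long steps is an established way to exploit a clustered spectrum \citep{Oymak,Kelner}. The closest result in method is that of \citet{DDJ}; see also \citet{DD}. They alternate short steps with Polyak steps and obtain a local $\mathcal O(\ln^2(1/\eps))$ bound near a minimizer with fourth-order growth. Our epochs have the same shape. Here no minimizer need exist, the space is curved, the bound is global, and the long steps are fixed in advance.

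\section{Gradient Descent Schemes for Scaling Problems}\label{sec:main}

\subsection{Preliminaries}

\paragraph{Notations.} Let $G\subseteq\mathrm{GL}_n(\mathbb C)$ be a connected Zariski-closed group that is closed under adjoints. Let $K=G\cap\mathrm U(n)$, and let $\p$ be the space of Hermitian matrices in the Lie algebra of $G$. Let $\pi$ be a nontrivial rational representation on a space $V$ with a $K$-invariant Hermitian inner product, and let $\Pi$ be its derivative. For $X\in\p$ the operator $\Pi(X)$ is Hermitian, and we write $e^Xu$ for $e^{\Pi(X)}u$. We rescale the Frobenius norm on $\p$ so that $\max_{\|X\|=1}\|\Pi(X)\|_{\rm op}=1$.

For $u\ne0$ put $\hat u=u/\|u\|$, and define $\mu(u)\in\p$, $B_u:\p\to V$ and $H(u):\p\to\p$ by
\[
\ip{\mu(u)}{X}=\ip{\hat u}{\Pi(X)\hat u},\qquad
B_uX=(I-\hat u\hat u^*)\Pi(X)\hat u,\qquad H(u)=B_u^\top B_u .
\]
The transpose refers to the real inner product $\operatorname{Re}\ip\cdot\cdot$ on $V$. The geodesic Hessian of the log-norm is $2H$. On the orbit of $v$, the optimality gap is
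\[
\Delta(u)=\ln\|u\|-\ln\capa(v).
\]
We abbreviate $\mu_t=\mu(u_t)$ and $\Delta_t=\Delta(u_t)$.

The vectors of least norm in the closure of the orbit form a single $K$-orbit $W$ (Theorem~\ref{thm:KN}). Since $B_{\pi(k)w}(kXk^{-1})=\pi(k)B_wX$ for $k\in K$, the spectrum of $H(w)$ is the same for all $w\in W$. The \emph{weight margin} is the least distance from $0$ to $\conv\Omega$, over all sets $\Omega$ of weights of $\pi$ with $0\notin\conv\Omega$.

\begin{assumption}\label{ass}
The input satisfies $\capa(v)>0$, and the numbers $D\ge0$ and $\gamma,\sigma\in(0,1]$ satisfy:
\begin{enumerate}
\item (\emph{Initial gap}) $\Delta(v)\le D$.
\item (\emph{Margin}) The weight margin is at least $\gamma$.
\item (\emph{Limiting spectrum}) Every nonzero eigenvalue of $H(w)$, $w\in W$, is at least $\sigma$.
\end{enumerate}
\end{assumption}

Such numbers exist for every input of positive capacity. In particular, $H(w)$ may be singular.

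\paragraph{Examples.} In operator scaling, $\mathrm{SL}_n\times\mathrm{SL}_n$ acts on tuples of matrices from the left and the right, and $\gamma=\Omega(n^{-3/2})$ \citep{BFGOWW}. Its diagonal subgroup gives matrix scaling, and more factors give tensor scaling.

Logistic regression is also a special case. Given signed features $z_i\in\mathbb Z^d$, let a $d$-dimensional torus act on the $i$-th factor of $\bigotimes_i\mathbb C^2$ with weights $0$ and $-z_i$. For $v=\bigotimes_i(1,1)$,
\[
\ln\|e^Xv\|=\tfrac12\textstyle\sum_i\ln\bigl(1+e^{-2z_i^\top X}\bigr).
\]
The capacity is at least one for every dataset, and separable data give $H(w)=0$. Rational features reduce to integer ones by rescaling.

\paragraph{Properties of the Log-Norm.} The duality theorem of \citet{BFGOWW} (Theorem~\ref{thm:dual}) gives
\begin{equation}\label{eq:margin}
\|\mu(u)\|\ge\gamma\bigl(1-e^{-2\Delta(u)}\bigr)\ge\gamma\min\{\Delta(u),1/2\}.
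\end{equation}
We also use two standard bounds, which we derive in Appendix~\ref{app:geom}:
\begin{align}
\Delta(e^Xu)&\le\Delta(u)+\ip{\mu(u)}X+\|X\|^2&&\text{for all }X\in\p,\label{eq:smooth}\\
\Delta(e^Xu)&\le\Delta(u)+\ip{\mu(u)}X+2\|B_uX\|^2&&\text{for }\|X\|\le1/6.\label{eq:local}
\end{align}
A \emph{short step} is a step with $\eta_t=1/2$. By \eqref{eq:smooth} it lowers the gap by at least $\|\mu_t\|^2/4$. Hence $\|\mu(u)\|\le2\sqrt{\Delta(u)}$, and every bound on the gap is also a bound on the marginal error.

The following lemma replaces the self-bounding property of the logistic loss.

\begin{lemma}\label{lem:split}
For every $u$ in the orbit of $v$ there is $w\in W$ with $\|B_u-B_w\|_{\rm op}\le4\sqrt{\Delta(u)}$. Consequently, if $\Delta(u)\le\delta<\sigma/64$, the spectrum of $H(u)$ lies in $[0,16\delta]\cup[\sigma/4,1]$.
\end{lemma}

\subsection{Analysis with Non-Adaptive Step-Sizes}\label{sec:gd}

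Short steps make the curvature along the gradient proportional to the gap.

\begin{lemma}\label{lem:damp}
Let $u_0$ be any point of the orbit with $\Delta_0\le\delta\le2^{-16}\sigma^3$. After $m$ short steps,
\[
\|B_{u_m}\mu_m\|\le10\sqrt\delta\,\|\mu_m\|+e^{-\sigma m/8}\|\mu_0\| .
\]
If $e^{-\sigma m/8}\le\delta$, then also $\|\mu_m\|\le14\delta$.
\end{lemma}

Set $S_0=2^{16}/\sigma^3$. Our schedule begins with $T_0=\lceil16D/\gamma^2\rceil+\lceil4S_0/\gamma^2\rceil$ short steps. Epoch $k=0,1,\dots$ then consists of $m_k$ short steps followed by one step of size $\bar\eta_k$, where
\begin{equation}\label{eq:schedule}
m_k=\Bigl\lceil\frac8\sigma\ln S_k\Bigr\rceil,\qquad
\bar\eta_k=\frac{S_k}{1000},\qquad
S_{k+1}=S_k+\frac{\gamma^2}2\bar\eta_k .
\end{equation}
The schedule depends only on $D$, $\gamma$ and $\sigma$. We have not optimized the constants.

\begin{theorem}\label{thm:gd}
Under Assumption~\ref{ass}, GD \eqref{eq:gd} with the schedule \eqref{eq:schedule} satisfies:
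\begin{enumerate}
\item $\Delta_t\le\Delta_0$ for all $t\ge0$.
\item $\Delta_t\le\exp\bigl(-\frac{\gamma}{200}\sqrt{\sigma(t-T_0)}\bigr)$ for all $t\ge T_0$.
\end{enumerate}
In particular, $\Delta_t\le\eps$ and $\|\mu_t\|\le\eps$ hold at all times after
\[
\mathcal O\Bigl(\frac{D+\sigma^{-3}}{\gamma^2}+\frac{\ln^2(1/\eps)}{\gamma^2\sigma}\Bigr)\quad\text{iterations.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:gd}.

\begin{proof}[Proof sketch]
As in \citet{Kale}, we show by induction that the gap is at most $1/S_k$ during epoch $k$. Given this bound, Lemma~\ref{lem:damp} makes a step of order $S_k$ safe. By \eqref{eq:margin}, that step improves the bound by a factor $1-\Omega(\gamma^2)$, which matches the growth of $S_k$. There are $\mathcal O(\gamma^{-2}\ln(1/\eps))$ epochs, each of length $\mathcal O(\sigma^{-1}\ln(1/\eps))$.
\end{proof}

\subsection{Lower Bound for Non-Adaptive Step-Sizes}\label{sec:lower}

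Let $(\mathbb C^*)^2$ act on $\mathbb C^5$ with weights $(0,0)$, $(0,\pm1)$ and $(1,\pm2)$. Let $\mathcal V$ be the set of inputs that satisfy Assumption~\ref{ass} with $D=1$ and $\sigma=1/10$. Theorem~\ref{thm:gd} provides a single schedule for all of $\mathcal V$.

\begin{theorem}\label{thm:lower}
Fix $T\ge2$ and step-sizes $\eta_0,\dots,\eta_{T-1}\ge0$.
\begin{enumerate}
\item If $\Delta_t\le\Delta_0$ for all $v\in\mathcal V$ and $t\le T$, then $\Delta_T\ge\exp(-C\sqrt T)$ for some $v\in\mathcal V$, where $C$ is an absolute constant.
\item If $\Delta_t\le\Lambda$ for all $v\in\mathcal V$ and $t\le T$, then $\Delta_T\ge\exp(-C\sqrt{T\ln T})$ for some $v\in\mathcal V$, where $C$ depends only on $\Lambda$.
\end{enumerate}
\end{theorem}

The first part matches Theorem~\ref{thm:gd}. The second applies to every schedule with a uniform anytime guarantee on $\mathcal V$. The proof, in Appendix~\ref{app:lower}, also shows that bounded step-sizes have worst-case gap $\Omega(1/T)$.

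\begin{proof}[Proof sketch]
Inputs without an exact scaling force the sum of the steps to reach order $1/\eps$. They also prevent it from growing by a large factor in one step. So there are many long steps, and $\sum_t\ln\max\{1,\eta_t\}$ is of order at least $\ln^2(1/\eps)$. Inputs with an exact scaling force this sum to be $\mathcal O(T)$.
\end{proof}

\subsection{Analysis with Adaptive Step-Sizes}\label{sec:adaptive}

The margin depends only on the representation, but $\sigma$ and $D$ depend on the input. The following rule needs neither. While $\mu_t\ne0$, set
\begin{equation}\label{eq:test}
\hat\eta_t=\max\Bigl\{\frac12,\frac{\gamma}{2000\|\mu_t\|}\Bigr\},\qquad
\eta_t=\begin{cases}\hat\eta_t&\text{if }\ln\|e^{-\hat\eta_t\mu_t}u_t\|\le\ln\|u_t\|-\frac12\hat\eta_t\|\mu_t\|^2,\\ 1/2&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:test}
Under Assumption~\ref{ass}, GD with the rule \eqref{eq:test} decreases the gap at every step. For $\eps\in(0,1/2)$, it reaches $\Delta_t\le\eps$ within $T_0+\mathcal O\bigl(\gamma^{-2}\sigma^{-1}\ln\frac1\eps\,\ln\frac1{\gamma\eps}\bigr)$ iterations.
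\end{theorem}

For commutative groups, adaptivity also improves the rate. A \emph{block with parameter $b$} repeats the following two operations.
\begin{enumerate}
\item Take $\lceil24b/\sigma\rceil$ short steps. If now $\|\mu_t\|\le\gamma e^{-2b}$, end the block.
\item Otherwise take one step of size $\eta_t=\gamma^2b/(400\|\mu_t\|)$.
\end{enumerate}

\begin{theorem}\label{thm:linear}
Let $G$ be a torus and let Assumption~\ref{ass} hold. There are $b_0=b_0(\gamma,\sigma)$ and an absolute constant $c>0$ with the following property. Run \eqref{eq:schedule} until the time $T_1$ at which Theorem~\ref{thm:gd} guarantees a gap of at most $e^{-b_0}$, and then run blocks with parameters $b_0,2b_0,4b_0,\dots$. For all $t\ge T_1$,
\[
\Delta_t\le\exp\bigl(-c\gamma^4\sigma(t-T_1)\bigr).
\]
\end{theorem}

Thus GD converges linearly on every matrix scaling problem of positive capacity, and on every logistic regression problem with rational features, separable or not. Both theorems are proved in Appendix~\ref{app:adaptive}.

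\begin{proof}[Proof sketch]
For Theorem~\ref{thm:test}, Lemma~\ref{lem:damp} shows that logarithmically many rejections either halve the gap or force an acceptance. For Theorem~\ref{thm:linear}, the directions of small curvature are close to a fixed subspace. On it the long steps act as perceptron updates, and $\mathcal O(\gamma^{-4})$ of them square the bound on the gap.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

Gradient descent solves scaling problems to high precision even when no exact solution exists. For non-adaptive schedules that stay in the initial sublevel set, the complexity is $\Theta(\ln^2(1/\eps))$ when $D$, $\gamma$ and $\sigma$ are fixed.

Our bounds count iterations in exact arithmetic and are not polynomial-time bounds. The parameter $\sigma$ can be exponentially small in the input length, and so can $\gamma$ for tensor scaling \citep{FR}. We do not know the optimal dependence on these parameters, or whether Theorem~\ref{thm:linear} extends to noncommutative groups.

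\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et~al.(2018)]{AGLOW} Z.~Allen-Zhu, A.~Garg, Y.~Li, R.~Oliveira, A.~Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. \emph{STOC}, 2018.
\bibitem[Altschuler and Parrilo(2025)]{AP} J.~Altschuler, P.~Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. \emph{Math. Program.}, 2025.
\bibitem[Axiotis and Sviridenko(2023)]{AS} K.~Axiotis, M.~Sviridenko. Gradient descent converges linearly for logistic regression on separable data. \emph{ICML}, 2023.
\bibitem[B\"urgisser et~al.(2019)]{BFGOWW} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter, A.~Wigderson. Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes. \emph{FOCS}, 2019. arXiv:1910.12375.
\bibitem[Cohen et~al.(2017)]{CMTV} M.~Cohen, A.~Madry, D.~Tsipras, A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}, 2017.
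\bibitem[Davis and Drusvyatskiy(2026)]{DD} D.~Davis, D.~Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393.
\bibitem[Davis et~al.(2024)]{DDJ} D.~Davis, D.~Drusvyatskiy, L.~Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
\bibitem[Franks and Reichenbach(2021)]{FR} C.~Franks, P.~Reichenbach. Barriers for recent methods in geodesic optimization. \emph{CCC}, 2021.
\bibitem[Gong and Li(2026)]{GL} X.~Gong, A.~Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675.
\bibitem[Hirai et~al.(2023)]{HNW} H.~Hirai, H.~Nieuwboer, M.~Walter. Interior-point methods on manifolds: theory and applications. \emph{FOCS}, 2023.
\bibitem[Hirai and Sakabe(2024)]{HS} H.~Hirai, K.~Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. \emph{FOCS}, 2024.
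\bibitem[Ji and Telgarsky(2018)]{JT} Z.~Ji, M.~Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300.
\bibitem[Kale et~al.(2026)]{Kale} S.~Kale, P.~Manupriya, P.~Marion, F.~Bach, A.~Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946.
\bibitem[Kelner et~al.(2022)]{Kelner} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, H.~Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. \emph{COLT}, 2022.
\bibitem[Kempf and Ness(1979)]{KN} G.~Kempf, L.~Ness. The length of vectors in representation spaces. \emph{Lecture Notes in Math.} 732, 1979.
\bibitem[Kwok et~al.(2019)]{KLR} T.~C.~Kwok, L.~C.~Lau, A.~Ramachandran. Spectral analysis of matrix scaling and operator scaling. \emph{FOCS}, 2019.
\bibitem[Novikoff(1962)]{Nov} A.~Novikoff. On convergence proofs for perceptrons. \emph{Symp. Math. Theory of Automata}, 1962.
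\bibitem[Oymak(2021)]{Oymak} S.~Oymak. Provable super-convergence with a large cyclical learning rate. \emph{IEEE Signal Process. Lett.}, 2021.
\bibitem[Richardson and Slodowy(1990)]{RS} R.~Richardson, P.~Slodowy. Minimum vectors for real reductive algebraic groups. \emph{J. London Math. Soc.} 42, 1990.
\bibitem[Soules(1991)]{Soules} G.~Soules. The rate of convergence of Sinkhorn balancing. \emph{Linear Algebra Appl.} 150, 1991.
\bibitem[Ye and Liu(2026)]{YL} Y.~Ye, K.~Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
\bibitem[Zhang et~al.(2025)]{ZWLB} R.~Zhang, J.~Wu, L.~Lin, P.~Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. Preprint, 2025.
\end{thebibliography}

\appendix
\section{Main Proofs}\label{app:proofs}

\subsection{Properties of the Log-Norm}\label{app:geom}

The definition gives $\|B_u\|_{\rm op}\le1$. Since $\|\hat u\hat u^*-\hat y\hat y^*\|_{\rm op}\le\|\hat u-\hat y\|$, it also gives
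\begin{equation}\label{eq:lip}
\|B_u-B_y\|_{\rm op}\le2\|\hat u-\hat y\|,\qquad\|H(u)-H(y)\|_{\rm op}\le4\|\hat u-\hat y\|.
\end{equation}
Along $u(s)=e^{sX}u$, differentiation yields
\begin{equation}\label{eq:deriv}
\tfrac{d}{ds}\hat u(s)=B_{u(s)}X,\qquad\tfrac d{ds}\mu(u(s))=2H(u(s))X .
\end{equation}
Let $\phi(s)=\ln\|u(s)\|$. Let $\xi$ be a random eigenvalue of $\Pi(X)$, drawn according to the squared moduli of the coordinates of $\hat u(s)$ in an orthonormal eigenbasis. Then
\[
\phi'=\mathbb E\xi=\ip{\mu(u(s))}X,\qquad\phi''=2\operatorname{Var}\xi=2\|B_{u(s)}X\|^2,\qquad\phi'''=4\,\mathbb E(\xi-\mathbb E\xi)^3 .
\]
As $|\xi|\le\|X\|$, we get $\phi''\le2\|X\|^2$, which proves \eqref{eq:smooth}. We also get $|\phi'''|\le4\|X\|\phi''$. For $\|X\|\le1/6$ this gives $\phi''\le e^{2/3}\phi''(0)\le2\phi''(0)$ on $[0,1]$, which proves \eqref{eq:local}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
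By Theorem~\ref{thm:KN} there is $Y\in\p$ such that $y=\lim_{s\to\infty}e^{sY}u$ exists and lies in $\pi(G)W$. Since $\Pi(Y)$ is Hermitian, $y$ is the orthogonal projection of $u$ onto $\ker\Pi(Y)$. Hence $\ip uy=\|y\|^2$ and
\[
\|\hat u-\hat y\|^2=2-2\frac{\|y\|}{\|u\|}\le2\ln\frac{\|u\|}{\|y\|}.
\]
By the Cartan decomposition $G=\exp(\p)K$, we can write $y=e^Xw$ with $X\in\p$ and $w\in W$. Since $e^{\Pi(X)}\succeq I+\Pi(X)$ and $\mu(w)=0$, we have $\ip wy\ge\|w\|^2$. Hence
\[
\|\hat y-\hat w\|^2\le2-2\frac{\|w\|}{\|y\|}\le2\ln\frac{\|y\|}{\|w\|}.
\]
The two logarithms add up to $\Delta(u)$, so $\|\hat u-\hat w\|^2\le4\Delta(u)$. Now \eqref{eq:lip} gives the first claim. Each singular value of $B_w$ is zero or at least $\sqrt\sigma$. By Weyl's inequality, each singular value of $B_u$ is at most $4\sqrt\delta$ or at least $\sqrt\sigma-4\sqrt\delta\ge\sqrt\sigma/2$.
\end{proof}

\subsection{Analysis with Non-Adaptive Step-Sizes}\label{app:gd}

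\begin{proof}[Proof of Lemma~\ref{lem:damp}]
Write $B_t=B_{u_t}$, $H_t=H(u_t)$, $r_t=\|\mu_t\|$ and $q_t=\|B_t\mu_t\|$. Short steps do not increase the gap, so $\Delta_t\le\delta$ and $r_t\le2\sqrt\delta$ throughout. Note that $\sqrt\delta\le\sqrt{\delta/\sigma}\le\sigma/256$.

\emph{Splitting the gradient.} Write $\mu_t=\mu'+\mu''$, where $\mu'$ and $\mu''$ lie in the spectral subspaces of $H_t$ for $[0,16\delta]$ and $[\sigma/4,1]$. Then $\|\mu''\|\le2q_t/\sqrt\sigma$. If $\mu'\ne0$, apply \eqref{eq:local} with $X=-\mu'/(6\|\mu'\|)$. This gives $0\le\delta-\|\mu'\|/6+32\delta/36$, so $\|\mu'\|\le12\delta$. Therefore
\begin{equation}\label{eq:r}
r_t\le12\delta+\frac{2q_t}{\sqrt\sigma},\qquad r_t^2\le12\delta r_t+4\sqrt{\delta/\sigma}\,q_t\le12\delta r_t+\frac\sigma{64}q_t .
\end{equation}

\emph{One short step.} By \eqref{eq:deriv}, $\mu_{t+1}=(I-\bar H_t)\mu_t$, where $\bar H_t=\int_0^1H(e^{-s\mu_t/2}u_t)\,ds$. Since $0\preceq\bar H_t\preceq I$, we have $r_{t+1}\le r_t$. During the step the unit vector moves at speed at most $r_t/2$. So \eqref{eq:lip} gives $\|\bar H_t-H_t\|_{\rm op}\le r_t$ and $\|B_{t+1}-B_t\|_{\rm op}\le r_t$. Using also $\|H_t\mu_t\|\le q_t$, we obtain
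\[
q_{t+1}\le\|B_t(I-H_t)\mu_t\|+2r_t^2,\qquad r_{t+1}\ge r_t-q_t-r_t^2 .
\]
Put $\theta=\sigma/4$. By the spectral decomposition and the triangle inequality in $\mathbb R^2$,
\[
\|B_t(I-H_t)\mu_t\|\le\sqrt{\|B_t\mu'\|^2+(1-\theta)^2\|B_t\mu''\|^2}\le(1-\theta)q_t+\theta\|B_t\mu'\|\le(1-\theta)q_t+\sigma\sqrt\delta\,r_t .
\]

\emph{Contraction.} Let $\psi_t=q_t-10\sqrt\delta\,r_t$. The last two displays, $10\sqrt\delta\le1$ and \eqref{eq:r} give
\begin{align*}
\psi_{t+1}&\le\Bigl(1-\frac\sigma4+10\sqrt\delta\Bigr)q_t-(10-\sigma)\sqrt\delta\,r_t+3r_t^2\\
&\le\Bigl(1-\frac\sigma4+\frac{22\sigma}{256}\Bigr)q_t-\Bigl(10-\sigma-\frac{36\sigma}{256}\Bigr)\sqrt\delta\,r_t
\le\Bigl(1-\frac\sigma8\Bigr)\psi_t .
\end{align*}
Since $\psi_0\le r_0$, the first claim follows. If $e^{-\sigma m/8}\le\delta$, then $q_m\le\sqrt\delta(10r_m+2\delta)$. By \eqref{eq:r}, $r_m\le12\delta+(10r_m+2\delta)/128$, and so $r_m\le14\delta$.
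\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
\emph{Burn-in.} By \eqref{eq:margin}, a short step lowers the gap by at least $\frac{\gamma^2}4\min\{\Delta_t,\frac12\}^2$. So the gap is at most $1/2$ after $\lceil16D/\gamma^2\rceil$ steps. From then on, $1/\Delta_t$ grows by at least $\gamma^2/4$ per step, unless the gap is already zero. Thus $\Delta_{T_0}\le1/S_0$.

\emph{Induction step.} Suppose that epoch $k$ starts at time $s$ with $\Delta_s\le\delta:=1/S_k$. Let $\tau=s+m_k$ and $\eta=\bar\eta_k=1/(1000\delta)$. Lemma~\ref{lem:damp} gives $\eta\|\mu_\tau\|\le0.014$ and
\[
\|B_{u_\tau}\mu_\tau\|^2\le200\delta\|\mu_\tau\|^2+2\delta^2\|\mu_s\|^2 .
\]
Hence \eqref{eq:local} applies to the long step, and
\[
\Delta_{\tau+1}\le\Delta_\tau-0.6\,\eta\|\mu_\tau\|^2+4\cdot10^{-6}\|\mu_s\|^2 .
\]
The first short step of the epoch pays for the last term, because $\|\mu_s\|^2\le4(\Delta_s-\Delta_\tau)$. With \eqref{eq:margin} we get
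\begin{equation}\label{eq:epoch}
\Delta_{\tau+1}\le\tfrac12\Delta_s+\tfrac12\bigl(\Delta_\tau-\eta\gamma^2\Delta_\tau^2\bigr).
\end{equation}
In particular $\Delta_{\tau+1}\le\Delta_s$. The map $x\mapsto x-\eta\gamma^2x^2$ is increasing on $[0,\delta]$, so \eqref{eq:epoch} also gives
\[
\Delta_{\tau+1}\le\delta\Bigl(1-\frac{\gamma^2}{2000}\Bigr)\le\frac{\delta}{1+\gamma^2/2000}=\frac1{S_{k+1}} .
\]
This closes the induction. No iterate of an epoch has a larger gap than its first iterate, which proves the first claim.

\emph{Rate.} If step $t$ belongs to epoch $k$, then $\Delta_t\le1/S_k$. We have $\ln S_k\ge(k+1)\gamma^2/4000$ and $m_k+1\le9\sigma^{-1}\ln S_k$. Therefore
\[
t-T_0\le(k+1)(m_k+1)\le36000\,\gamma^{-2}\sigma^{-1}\ln^2S_k ,
\]
which gives the second claim.
\end{proof}

\subsection{Lower Bound for Non-Adaptive Step-Sizes}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
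In the first part, set $\Lambda=1$. Constants $C$ depend only on $\Lambda$. We use the standard metric on $\p=\mathbb R^2$, which changes all step-sizes by one fixed factor. Then \eqref{eq:gd} is Euclidean GD from $x=0$ on $f(x)=\frac12\ln\sum_j|v_j|^2e^{2\omega_j^\top x}$, where the $\omega_j$ are the five weights.

\emph{Step 1: long steps are costly.} For $p\in[\frac12,1]$ and $|s|\le1$, consider
\[
f=\tfrac12\ln(1-p+p\cosh2y),\qquad y=x_2+s .
\]
The infimum is zero and the initial gap is at most one. In the normalized metric, the nonzero eigenvalue of $H(w)$ is $p/5$. So these inputs lie in $\mathcal V$.

Fix $p$. By continuity and oddness, as $s$ varies the values of $y$ at time $t$ fill an interval $[-\rho_t,\rho_t]$, with $\rho_0=1$. Since $f\ge|y|-\ln2$, we have $\rho_t\le R:=\Lambda+1$. Put $\eta_*=4R/\tanh(2R)$. On $[0,R]$,
\[
f'(y)\ge\tfrac12\tanh2y\ge2y/\eta_*,\qquad|f'(y)-2py|\le4y^2,
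\]
where the second bound follows from $|f'''|\le8$.

If $\eta_t\ge\eta_*$, the image of $y=\rho_t$ shows that $\rho_{t+1}\ge(\eta_t/\eta_*)\rho_t$. If $\eta_t<\eta_*$, let $\kappa=|1-2p\eta_t|$ and take $y=\kappa\rho_t/(8\eta_*R)\le\rho_t$. Its image shows that
\[
\rho_{t+1}\ge y(\kappa-4\eta_*y)\ge\frac{\kappa^2\rho_t}{16\eta_*R}.
\]
For every $\eta\ge0$ we have $\int_1^2\ln|1-\lambda\eta|\,d\lambda\ge-4$. This is clear for $\eta\le1/4$, and otherwise the integral is at least $\ln\eta-1-\ln2$. Multiply the one-step bounds, take logarithms, and average over $\lambda=2p\in[1,2]$. Since $\rho_T\le R$, we obtain
\begin{equation}\label{eq:budget}
\sum_{t<T}\ln\max\{1,\eta_t\}\le CT .
\end{equation}

\emph{Step 2: the sum of the steps grows gradually.} Let $A_t=1+\sum_{i<t}\eta_i$. Fix $t\le T$, put $a=1/(400A_t)$, and consider
\[
f=\tfrac12\ln(1+z),\qquad z=ae^{2x_1}\cosh(4x_2+1),\qquad\nabla f=\frac z{1+z}\bigl(1,\,2\tanh(4x_2+1)\bigr).
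\]
The infimum is zero and $H(w)=0$, so this input lies in $\mathcal V$. On the box $\|x\|_\infty\le0.01$ we have $a\le z\le2a$ and $\|\nabla f\|_\infty\le4a$. By induction, the iterates stay in this box up to time $t$. For $t=T$ this gives
\begin{equation}\label{eq:slow}
\Delta_T\ge\frac a4=\frac1{1600A_T}.
\end{equation}

For $t<T$, let $\zeta=\eta_tz/(1+z)\ge\eta_ta/2$. Step $t$ lowers $x_1$ by $\zeta$. It lowers $x_2$ by at least $\zeta$, since $\tanh(0.96)>1/2$. The new value of $z$ is therefore
\[
z^+\ge\tfrac a2e^{-2\zeta+4\zeta-1.06}\ge\tfrac a6e^{\eta_ta}.
\]
In the first part, $z^+\le a\cosh1$, so $\eta_t\le1200A_t$. In the second, $z^+\le e^{2\Lambda}$, so $\eta_t\le400A_t(2\Lambda+\ln(2400A_t))$. Let $\ell=\ln A_T$. Each step thus raises $\ln A_t$ by at most $J$, where $J=\ln1201$ in the first part and $J=\ln(C(1+\ell))$ in the second.

\emph{Step 3: counting.} By \eqref{eq:slow}, we may assume that $\ell$ exceeds both $4\ln T$ and a large constant. The steps taken while $\ln A_t\ge\ell/2$ raise $\ln A_t$ by at least $\ell/2-J$ in total. Those among them with $\eta_t<e^{\ell/4}$ contribute at most $Te^{-\ell/4}\le1$. So at least $\ell/(4J)$ steps have $\eta_t\ge e^{\ell/4}$, and \eqref{eq:budget} gives $\ell^2\le CJT$. Hence $\ell\le C\sqrt T$ in the first part and $\ell\le C\sqrt{T\ln T}$ in the second. Both claims now follow from \eqref{eq:slow}.
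\end{proof}

\subsection{Analysis with Adaptive Step-Sizes}\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Every step lowers the gap by at least $\|\mu_t\|^2/4$, so $\Delta_{T_0}\le1/S_0$ as before. After time $T_0$, an accepted trial lowers the gap by at least $\gamma\|\mu_t\|/4000\ge\gamma^2\Delta_t/4000$.

Let $s\ge T_0$ with $\delta:=\Delta_s>\eps$, and let $m=\lceil\frac8\sigma\ln\frac1{\gamma\eps}\rceil$ and $\tau=s+m$. Suppose that the trials at times $s,\dots,\tau-1$ are rejected and that $\Delta_\tau\ge\delta/2$. Then $\|\mu_\tau\|\ge\gamma\delta/2$, and Lemma~\ref{lem:damp} gives
\[
\|B_{u_\tau}\mu_\tau\|\le10\sqrt\delta\|\mu_\tau\|+2\gamma\delta^{3/2}\le14\sqrt\delta\|\mu_\tau\| .
\]
If $\hat\eta_\tau=1/2$, the trial at time $\tau$ is accepted by \eqref{eq:smooth}. Otherwise $\hat\eta_\tau\delta\le10^{-3}$ and $\hat\eta_\tau\|\mu_\tau\|\le1/6$. Then \eqref{eq:local} gives a decrease of at least $(1-0.392)\hat\eta_\tau\|\mu_\tau\|^2$, and the trial is again accepted.

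So while the gap exceeds $\eps$, every $m+1$ steps multiply it by at most $1-\gamma^2/4000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Normalize $\capa(v)=1$. Work in an orthonormal basis of weight vectors, and drop the coordinates with $v_j=0$. The iterates are $u(x)=(v_je^{\ip{\omega_j}x})_j$, where $\|\omega_j\|\le1$ and $x$ follows Euclidean GD.

\emph{Decomposition.} Following \citet{JT}, let $J_0$ be the set of indices that receive positive mass in some convex combination of the weights equal to zero. Let $J_1$ be its complement. Let $U$ be the span of the weights in $J_0$, which is also their conic hull, and let $P$ be the orthogonal projection onto $U$.

Every $w\in W$ has support $J_0$. Indeed, the support lies in $J_0$ because $\mu(w)=0$. Conversely, choose $p_j>0$ with $\sum_{J_0}p_j\omega_j=0$. Then $\prod_{J_0}|u_j|^{p_j}$ is a positive constant on the orbit, and hence on its closure. It follows that $\ker B_w=U^\perp$ and $\|B_wX\|\ge\sqrt\sigma\|PX\|$.

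If $J_1\ne\emptyset$, there is a unit vector $\nu\in U^\perp$ with $\ip{\omega_j}\nu\ge\gamma$ for all $j\in J_1$. To see this, take $y\in\conv\{\omega_j\}_{J_1}+U$. By Carath\'eodory's theorem, its summand in $U$ is a nonnegative combination of linearly independent weights from $J_0$. Let $\Omega$ consist of these weights and those in $J_1$. By independence and the definition of $J_0$, we have $0\notin\conv\Omega$. The vector $y$ is a point of $\conv\Omega$ times a factor of at least one, so $\|y\|\ge\gamma$. Now take for $\nu$ the direction of the shortest such $y$.

Define
\[
f_0(x)=\tfrac12\ln\sum_{J_0}|u_j(x)|^2,\qquad Z(x)=\sum_{J_1}|u_j(x)|^2,\qquad h=\tfrac12\ln Z .
\]
The function $f_0$ depends only on $Px$ and is $2$-smooth. It is nonnegative, because it equals $\lim_{s\to\infty}\Delta(u(x-s\nu))$, or $\Delta$ itself if $J_1=\emptyset$. Hence $\|\nabla f_0\|\le2\sqrt{f_0}$, and
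\begin{equation}\label{eq:inner}
f_0(x+y)\le\bigl(\sqrt{f_0(x)}+\|Py\|\bigr)^2,\qquad f_0\le\Delta\le f_0+Z/2,\qquad Z\le4\Delta\ \text{ if }\Delta\le\tfrac12 .
\end{equation}
If $J_1\ne\emptyset$, then $h$ is convex and $1$-Lipschitz, and $\ip{\nabla h}\nu\ge\gamma$. The vector $g=(I-P)\nabla h$ satisfies $\gamma\le\|g\|\le1$ and $(I-P)\mu=Zg/\|u\|^2$.

\emph{One block.} Suppose that a block with parameter $b$ starts with gap at most $e^{-b}$. Put
\[
m=\lceil24b/\sigma\rceil,\qquad\alpha=\gamma^2b/400,\qquad N=\lceil1600/\gamma^4\rceil+1 .
\]
Every estimate below holds once $b\ge b_0(\gamma,\sigma)$. Number the repetitions $k=0,1,\dots$. Let $\delta_k$ be the gap at the start of repetition $k$, and let $x_k$ be the point at which its test is made. We claim that, as long as the block has not ended and $k\le N$,
\begin{equation}\label{eq:inv}
\delta_k\le(2b^3)^ke^{-3b/4}\le e^{-b/2}.
\end{equation}
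This holds for $k=0$. Assume that it holds up to some $k<N$, and that the tests $0,\dots,k$ fail.

At $x_i$ with $i\le k$ we have $\|\mu\|>\gamma e^{-2b}\ge e^{-\sigma m/8}$. Lemma~\ref{lem:damp} gives $\|B_u\mu\|\le12\sqrt{\delta_i}\|\mu\|$, and Lemma~\ref{lem:split} then gives
\begin{equation}\label{eq:align}
\|P\mu\|\le16\sqrt{\delta_i/\sigma}\,\|\mu\| .
\end{equation}
In particular $J_1\ne\emptyset$ and $Z(x_i)\ge\|(I-P)\mu\|\ge\gamma e^{-2b}/2$. Therefore $h(x_i)\ge-5b/4$.

The long step has length $\alpha$, and the next $m$ short steps move $x$ by at most $m\sqrt{\delta_{i+1}}$. By \eqref{eq:inv} and \eqref{eq:align}, for $i<k$,
\[
x_{i+1}=x_i-\alpha\frac{g(x_i)}{\|g(x_i)\|}+e_i,\qquad\|e_i\|\le32\alpha\sqrt{\delta_i/\sigma}+m\sqrt{\delta_{i+1}}\le e^{-b/5}.
\]
Let $z$ be one of $x_0,\dots,x_k$, or the comparator $z^\star=x_0-(2b/\gamma)\nu$. Then $\|P(x_i-z)\|\le Ne^{-b/5}$ and $\|x_i-z\|\le C(\gamma)b$. By convexity, $\ip{g(x_i)}{x_i-z}\ge h(x_i)-h(z)-Ne^{-b/5}$. So whenever $i<k$ and $h(x_i)\ge h(z)$,
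\begin{equation}\label{eq:perc}
\|x_{i+1}-z\|^2\le\|x_i-z\|^2-2\alpha\bigl(h(x_i)-h(z)\bigr)+\alpha^2+1 .
\end{equation}

Choose $j\le k$ to minimize $h(x_j)$, and sum \eqref{eq:perc} with $z=x_j$ over $j\le i<k$. This gives $\|x_k-x_j\|^2\le N(\alpha^2+1)$. After long step $k$, the value of $h$ is therefore at most
\[
h(x_0)+\sqrt{N(\alpha^2+1)}+\alpha\le h(x_0)+b/9 .
\]
At that point $Z\le4e^{-7b/9}\le2e^{-3b/4}$. By \eqref{eq:inner} and \eqref{eq:align},
\[
\delta_{k+1}\le(1+16\alpha/\sqrt\sigma)^2\delta_k+e^{-3b/4}\le b^3\delta_k+e^{-3b/4},
\]
which proves \eqref{eq:inv}.

\emph{Termination.} We conclude with the perceptron argument of \citet{Nov}. Suppose that the first $N$ tests fail. Then \eqref{eq:inv} holds up to $N$, so \eqref{eq:perc} holds with $z=z^\star$ for all $i<N$. Since $h(z^\star)\le-2b$, each repetition lowers $\|x_i-z^\star\|^2$ by at least $\frac32\alpha b-\alpha^2-1\ge\alpha b$. Thus $N\alpha b\le4b^2/\gamma^2$, that is, $N\le1600/\gamma^4$. This is a contradiction.

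The block therefore ends within $N(m+1)=\mathcal O(b/(\gamma^4\sigma))$ steps. All its iterates have gap at most $e^{-b/2}$. By \eqref{eq:margin}, its final gap is at most $e^{-2b}$, as the next block requires. Summing the block lengths shows that $t-T_1=\mathcal O(b/(\gamma^4\sigma))$ during the block with parameter $b$. This proves the theorem.
\end{proof}

\section{Results Used from Prior Works}\label{app:prior}

\begin{theorem}[\citealp{KN,RS}]\label{thm:KN}
Let $\capa(v)>0$. The vectors of norm $\capa(v)$ in the closure of $\pi(G)v$ form a single $K$-orbit $W$, and $\mu$ vanishes on $W$. The set $\pi(G)W$ is the unique closed orbit in that closure. For each $u\in\pi(G)v$ there is $Y\in\p$ such that $\lim_{s\to\infty}e^{sY}u$ exists and belongs to $\pi(G)W$.
\end{theorem}

\begin{theorem}[Noncommutative duality, \citealp{BFGOWW}]\label{thm:dual}
If $\gamma(\pi)$ is the weight margin, then every $u\ne0$ satisfies
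\[
\frac{\capa(u)^2}{\|u\|^2}\ge1-\frac{\|\mu(u)\|}{\gamma(\pi)} .
\]
\end{theorem}

The ratio $\|\mu(u)\|/\gamma(\pi)$ is unchanged by our rescaling of the norm on $\p$.

\end{document}
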